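# Edge Spectra and Turing Thresholds on Finite Gabber–Galil–Margulis Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Caines proved that the graphexon limit of the 8-regular Gabber–Galil–Margulis graphs on $(\mathbb Z/N\mathbb Z)^2$ has purely absolutely continuous spectrum $[-\sqrt3/2,\sqrt3/2]$ on zero-mean functions. This paper determines the edge spectrum of the finite graphs to second order. Uniformly as $N^2/j\to\infty$, the $j$th largest and $j$th smallest nontrivial normalized eigenvalues lie at distance $(1+o(1))\sqrt3\pi^2\chi^2/\log^2(N^2/j)$ inside the two endpoints, where $\chi$ is an explicit Lyapunov exponent. Asymptotically, an extreme eigenvector carries the fraction $\alpha-\sin(2\pi\alpha)/(2\pi)$ of its energy at frequencies up to $N^\alpha$, for $0\le\alpha\le1$. A Lifshitz tail with exact constant follows for the density of states. For the scalar linear-quadratic mean field game with stable uncoupled dynamics and a real admissible Riccati branch, these laws give, to leading exponential order, the network size at which a weak Turing-type instability first appears.

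## I. Introduction

Mean field game (MFG) theory, due to Lasry and Lions [2] and to Huang, Malhamé and Caines [3], replaces a large population by a limit model. Dense networks are covered by graphon MFGs [4]. Sparse networks have been treated through graphexon limits [1], [5] and through local convergence [6].

Zhang and Caines [1] apply the graphexon approach to the expanders of Margulis [7] and Gabber and Galil [8]. They show that the normalized adjacency operators $O_N$ converge strongly to an operator $\mathcal G$ on $L^2(\mathbb T^2)$. Their main spectral result [1, Theorem 2] is that, on zero-mean functions, $\mathcal G$ has purely absolutely continuous spectrum $[-\rho,\rho]$, where $\rho\triangleq\sqrt3/2$. The value of the norm also follows from [12, Theorem 1.5]. The endpoints $\pm\rho$ set the Turing thresholds of the limit game.

Strong convergence does not locate the extreme eigenvalues of the finite graphs (Remark 1). For these, the best published upper bound known to us is $5\sqrt2/8$, due to Jimbo and Maruoka [9]; see also [10, Section 8] and [11].

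The main contribution of this paper is a sharp finite-network form of the theorem of Zhang and Caines. Let $\lambda_j^\pm$ be the $j$th largest eigenvalue of $\pm O_N$ on zero-mean functions. Theorem 1 shows that, whenever $\ell=\log(N^2/j)$ exceeds an absolute constant,
$$
\lambda_j^\pm=\frac{\sqrt3}{2}-\frac{\sqrt3\,\pi^2\chi^2}{\ell^2}+O\Big(\frac{\sqrt{\log\ell}}{\ell^{5/2}}\Big).
$$
This covers every index from $j=1$ up to a fixed positive fraction of $N^2$. The theorem also identifies the frequency profile of the extreme eigenvectors. From it we derive the tails of the density of states, the subexponential factor in the return probability on the underlying group, and finite-network Turing thresholds.

Two ideas are borrowed. Bounding the Fourier form by reciprocal edge weights is the method of [9], as presented in [10]. We choose weights that lose nothing at low frequencies and we keep the remainder. Passing from a nilpotent contraction to a scalar sequence through its defect operator is the idea behind the inequality of Haagerup and de la Harpe [13], which Badea and Cassier [14] extended to nearly nilpotent contractions.

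Section II introduces the graphs and the exponent $\chi$. Section III treats the limit operator, and Section IV proves the main theorem. Section V applies it to mean field games, and Section VI concludes.

## II. Finite Expander Graphs and the Frequency Forest

Throughout, $N\ge2$, and $C$ and all implied constants are absolute. We write $\omega(L)\triangleq\sqrt{L\log L}$.

### A. Construction and Fourier Form

Let $V_N\triangleq(\mathbb Z/N\mathbb Z)^2$, let $e_1,e_2$ be the standard basis, and put
$$
T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
$$
The operator $O_N$ averages a function over eight maps of $V_N$: the maps $v\mapsto T_iv$ and $v\mapsto T_iv+e_i$ for $i=1,2$, and their inverses. The operator $\mathcal G$ averages over $T_1^{\pm1},T_2^{\pm1}$ acting on $\mathbb T^2$. Let $\ell_0^2$ be the space of complex zero-mean functions on $V_N$, with the normalized inner product.

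Expand $f\in\ell^2_0$ in the characters $\varphi_m(v)=e^{2\pi\mathrm i\,m\cdot v/N}$, $m\ne0$, with coefficients $\hat f(m)$. Frequencies are represented in $(-N/2,N/2]^2$, and $|m|\triangleq|m_1|+|m_2|$. With $U_i\triangleq T_i^\top$,
$$
\varphi_m(T_iv)+\varphi_m(T_iv+e_i)=2w_i(m)\varphi_{U_im}(v),\qquad w_i(m)\triangleq\tfrac12\big(1+e^{2\pi\mathrm i\,m_i/N}\big).
$$
The inverse maps contribute the adjoint operators. Hence
$$
4\langle O_Nf,f\rangle=2\,\mathrm{Re}\sum_{m\neq0}\sum_{i=1}^2w_i(m)\hat f(m)\overline{\hat f(U_im)},\qquad |w_i(m)|=\cos\frac{\pi m_i}{N}.\tag{1}
$$
In the same way, $4\mathcal G$ on $L_0^2(\mathbb T^2)$ is unitarily equivalent to the adjacency operator of the graph on $\mathbb Z^2\setminus\{0\}$ that joins $m$ to $U_1^{\pm1}m$ and $U_2^{\pm1}m$.

### B. The Frequency Forest

The *type* of $m\in\mathbb Z^2\setminus\{0\}$ is $(a,b)\triangleq(\max_i|m_i|,\min_i|m_i|)$. Three of its four neighbors have types
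$$
(a+2b,\,b),\qquad(2a+b,\,a),\qquad(2a-b,\,a).\tag{2}
$$
The coordinates of the fourth have absolute values $|a-2b|$ and $b$. The maps (2) are those of Berggren's tree of Pythagorean triples [15].

Call $m$ *regular* if $0<b<a$, and a *root* otherwise. The *children* of $m$ are its neighbors of larger norm. The following facts are read off from (2).

- A regular vertex $v$ has three children, one for each map in (2), and one neighbor $v^-$ of smaller norm, its *parent*.
- A root has two children, corresponding to two of the three maps. A root with $b=0$ also carries a loop, and the roots $(\pm a,\pm a)$ form a 4-cycle.
- Every child of $m$ is regular and has norm at most $3|m|$.

Thus the parent-child edges form a forest. Define its shift $B$ by $[Bg](v)\triangleq g(v^-)/\sqrt3$ at regular vertices and $[Bg](v)\triangleq0$ at roots. Define also
$$
p_k(u,r)\triangleq3^{-k}\,\#\{v:\ v\text{ is a $k$th generation descendant of }u,\ |v|\le r\}.
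$$

### C. The Lyapunov Exponent

Starting from the type $(a_0,b_0)$ of $u$, apply independent uniformly chosen maps from (2) to obtain $(a_k,b_k)$. Then
$$
p_k(u,r)\le\mathbb P(a_k+b_k\le r),\quad\text{with equality if $u$ is regular.}\tag{3}
$$
The ratio $t_k=b_k/a_k$ is a Markov chain on $[0,1]$. It moves from $t$ to $t/(1+2t)$, $1/(2+t)$ or $1/(2-t)$, while $a_k$ is multiplied by $1+2t$, $2+t$ or $2-t$, respectively.

**Lemma 1.** *The chain $(t_k)$ has a unique stationary law $\varpi$. Put*
$$
\chi\triangleq\int_0^1F\,d\varpi,\qquad F(t)\triangleq\tfrac13\log\big((1+2t)(4-t^2)\big).
$$
*Then $\chi\ge\frac13\log4$, and there is a constant $C_1$ such that, for every initial type and every $n\ge2$,*
$$
\mathbb P\Big(\Big|\log\frac{a_n+b_n}{a_0+b_0}-n\chi\Big|\ge C_1\omega(n)\Big)\le n^{-6}.
$$

*Proof.* Let $\mathcal P$ be the transition operator. The mean absolute derivative of the three maps is
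$$
\tfrac13\big[(1+2t)^{-2}+(2+t)^{-2}+(2-t)^{-2}\big].
$$
This function is convex, with endpoint values $1/2$ and $11/27$. Hence $\mathrm{Lip}(\mathcal Ph)\le\frac12\mathrm{Lip}(h)$. A stationary law exists by compactness. It is unique because $\mathcal P^kh$ tends to a constant for every Lipschitz $h$. The bound on $\chi$ follows from $F\ge\frac13\log4$.

The series $h_0=\sum_{k\ge0}(\mathcal P^kF-\chi)$ converges uniformly and satisfies $h_0-\mathcal Ph_0=F-\chi$. Therefore $\log a_k+h_0(t_k)-k\chi$ is a martingale with uniformly bounded increments. Azuma's inequality and $a_k\le a_k+b_k\le2a_k$ give the estimate. ∎

Numerically $\chi\approx0.64$, a value that the proofs do not use. Set
$$
K\triangleq\sqrt3\,\pi^2\chi^2 .
$$

## III. The Continuous Graphexon Limit

The standard radial decomposition of trees (see, e.g., [16]) recovers [1, Theorem 2] from the forest and adds the spectral multiplicity.

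**Proposition 1.** *On $L^2_0(\mathbb T^2)$, the operator $\mathcal G$ is unitarily equivalent to a countably infinite direct sum of copies of multiplication by $\lambda$ on $L^2([-\rho,\rho],d\lambda)$.*

*Proof.* In Fourier variables, $4\mathcal G=\sqrt3(B+B^*)+Z$, where $Z$ is the adjacency operator among the roots. The operator $B^*B$ multiplies by $1$ at regular vertices and by $2/3$ at roots.

Choose an orthonormal basis of $\ker B^*$ consisting of eigenvectors of $Z$ supported on roots and of zero-sum vectors supported on sibling sets. As $w$ runs over this basis and $k\ge0$, the vectors $B^kw$ are orthogonal. They span, by induction on the generation.

Each $w$ therefore generates a Jacobi matrix with diagonal $(\beta,0,0,\dots)$ and off-diagonal $(\sqrt q,\sqrt3,\sqrt3,\dots)$. Here either $q=3$ and $\beta=0$, or $q=2$ and $|\beta|\le2$. At $z=\sqrt3(\zeta+\zeta^{-1})$ with $0<|\zeta|<1$, its resolvent entry at $w$ is
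$$
\big(\xi^{-1}+(3-q)\xi-\beta\big)^{-1},\qquad \xi=\zeta/\sqrt3 .
$$
The denominator can vanish only if $|\xi|=1$, so this function is bounded for $|\zeta|\le1$. It is nonreal when $|\zeta|=1$ and $\zeta\ne\pm1$. By Stieltjes inversion, each of these infinitely many spectral measures is equivalent to Lebesgue measure on $[-2\sqrt3,2\sqrt3]$. ∎

**Remark 1.** The limit does not determine the finite spectral edges. Average instead over the 32 maps given by $v\mapsto T_iv+se_i$, with $i=1,2$ and $s\in\{0,1,2,4,6,8,10,12\}$, and their inverses. These include the eight original maps, so the graphs are again two-sided expanders, and their limit is again $\mathcal G$. For even $N$, however, $(-1)^{v_1}$ is an eigenfunction with eigenvalue $7/8>\rho$.

## IV. Edge Spectrum on the Discrete Torus

Three lemmas precede the main theorem.

### A. A Hardy-Type Inequality

Regard $g:V_N\setminus\{0\}\to[0,\infty)$ as a periodic function of $(x,y)=m/N\in(-\frac12,\frac12]^2$, with $\|g\|^2=\sum_m g(m)^2$. Define
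$$
H(g)\triangleq2\sqrt3\|g\|^2-2\sum_{m\neq 0}g(x,y)\big[\cos(\pi x)\,g(x,y+2|x|)+\cos(\pi y)\,g(x+2|y|,y)\big].
$$
Replacing a step $2x$ by $2|x|$ only reverses the direction of the edges in that column, and likewise for rows. Thus (1) gives
$$
\rho\|f\|^2-|\langle O_Nf,f\rangle|\ge\tfrac14H(|\hat f|),\qquad f\in\ell_0^2.\tag{4}
$$
Let $\Omega\triangleq\{m:0<|m|\le N/3\}$, viewed also as a subset of the forest.

**Lemma 2.** *Let $\kappa\triangleq4/\sqrt3-2>0$. For every $g\ge0$,*
$$
H(g)\ge\frac1{4N^2}\sum_m|m|^2g(m)^2,\tag{5}
$$
$$
H(g)\ge\sqrt3\sum_{v\in\Omega\text{ regular}}\Big(g(v)-\frac{g(v^-)}{\sqrt3}\Big)^2+\kappa\sum_{v\in\Omega\text{ root}}g(v)^2.\tag{6}
$$

*Proof.* Let $E$ be the 1-periodic function with $E(0)=1$ and
$$
E(s)=\min\big\{\sqrt3,\ \max\{1/\sqrt3,\ \tan(\pi s/2)\}\big\},\qquad0<s<1.
$$
It satisfies $E(-s)=1/E(s)$, and $E=1/\sqrt3$ on $(0,\frac13]$.

Give the edge from $(x,y)$ to $(x,y+2|x|)$ the weight $c_e=\cos\pi x$ and the multiplier $\theta_e=E(y+|x|)$. Treat horizontal edges symmetrically. Expanding the squares shows that
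$$
H(g)=\sum_{e=(m,m')}c_e\big(\theta_e^{1/2}g(m)-\theta_e^{-1/2}g(m')\big)^2+\sum_m\big(2\sqrt3-R(m)\big)g(m)^2,\tag{7}
$$
where
$$
R=\cos(\pi x)\big[E(|x|+y)+E(|x|-y)\big]+\cos(\pi y)\big[E(|y|+x)+E(|y|-x)\big].
$$

*Step 1: proof of (5).* Since $R$ is even in each variable, take $x,y\ge0$. Put $s=x+y\in(0,1]$ and $d=y-x$, and write $E(d)=e^{-\tau}$. Then $\cosh\tau\le2/\sqrt3$ and $|\sinh\tau|\le1/\sqrt3$. With $X=\cos(\pi s/2)$ and $Y=\sin(\pi s/2)$, the sum-to-product formulas give
$$
\tfrac12R=X\cos\tfrac{\pi d}2\,\big(E(s)+\cosh\tau\big)+Y\sin\tfrac{\pi d}2\,\sinh\tau .
$$
By the Cauchy–Schwarz inequality,
$$
\tfrac14R^2\le X^2\big(E(s)+2/\sqrt3\big)^2+\tfrac13Y^2 .
$$
If $s\le\frac13$, the right side equals $3-\frac83Y^2$. If $s\ge\frac13$, then $XE(s)\le Y$, so the right side is at most
$$
\tfrac43+\tfrac4{\sqrt3}XY\le\tfrac43+\tfrac2{\sqrt3}<\tfrac52 .
$$
Since $s\le Y\le1$, both cases give $R^2/4\le3-s^2/2$. Hence $R\le2\sqrt3-s^2/4$, and (7) yields (5).

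*Step 2: proof of (6).* Raise $c_e$ to $1$ on every edge with both endpoints in $\Omega$. This can only decrease $H(g)$, and (7) holds for the modified weights. Outside $\Omega$, the coefficient $R$ is unchanged. On $\Omega$ it is at most $2/\sqrt3+2\cosh\tau\le2\sqrt3$. So all terms in the modified identity are nonnegative. We retain three kinds.

- At a diagonal root in $\Omega$ we have $\tau=0$, so $2\sqrt3-R\ge\kappa$.
- At an axis root $v\in\Omega$, the loop has $\theta_e=3^{\pm1/2}$ and contributes $\kappa g(v)^2$.
- For regular $v\in\Omega$, consider the edge joining $v$ and $v^-$, say from $(x,y)$ to $(x,y+2|x|)$. Its midpoint $y+|x|$ is nonzero and lies in $[-\frac13,\frac13]$. If the midpoint is positive, the tail is $v^-$ and $\theta_e=1/\sqrt3$. Otherwise the tail is $v$ and $\theta_e=\sqrt3$. In both cases the edge contributes $\sqrt3\,(g(v)-g(v^-)/\sqrt3)^2$.

Summing these terms proves (6). ∎

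### B. Variational Bounds

**Lemma 3.** *There are constants $C,L_0$ with the following property. If $L\ge L_0$ and $f\in\ell_0^2$ is a unit vector with $\hat f(m)=0$ for $|m|<Ne^{-\chi L}$, then*
$$
\rho-|\langle O_Nf,f\rangle|\ge\frac{\sqrt3\pi^2}{4L^2}\Big(1-C\frac{\omega(L)}L\Big).
$$

*Proof.* Put $g=|\hat f|$ and $\eta=(H(g)/\sqrt3)^{1/2}$. Let $n=\lceil L+C_2\omega(L)\rceil$, where $C_2$ is large enough that $n\chi-C_1\omega(n)\ge\chi L$. By (4), it suffices to prove
$$
\eta^2\ge\pi^2n^{-2}\big(1-O(n^{-1/2})\big).\tag{8}
$$
We may assume $\eta\le4/n$, since otherwise (8) holds.

*Step 1: the truncated shift.* On $\ell^2(\Omega)$ let $W=\mathbb I_\Omega B$. This is a nilpotent contraction. Distinct vertices have disjoint sets of $k$th generation descendants, so
$$
\|W^kh\|^2=\sum_{u\in\Omega}p_k(u,N/3)\,|h(u)|^2.\tag{9}
$$
In particular, $D=(I-W^*W)^{1/2}$ is multiplication by a function with values in $[0,1]$. This function vanishes at regular vertices of norm at most $N/9$. Telescoping gives
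$$
\sum_{k\ge l}\|DW^kh\|^2=\|W^lh\|^2,\qquad l\ge0.\tag{10}
$$
Let $g_1$ be the restriction of $g$ to $\Omega$, and let $g_0$ be its restriction to the roots in $\Omega$. Lemma 2 gives
$$
(I-W)g_1=g_0+h_1,\qquad\|h_1\|\le\eta,\qquad\|g_0\|+\|g-g_1\|+\|Dg_1\|\le C\eta.\tag{11}
$$

*Step 2: removal of the root term.* Put
$$
g_2=g_1-\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)W^kg_0,\qquad\text{so that}\qquad(I-W)g_2=h_1+\frac1n\sum_{k=1}^nW^kg_0 .
$$
The functions $W^kg_0$ are supported on different generations of the forest, and so are the functions $DW^kg_0$. Hence (10) and (11) give
$$
\|(I-W)g_2\|\le\eta\,(1+Cn^{-1/2}),\qquad\|g_2-g\|\le Cn^{-1/2},\qquad\|Dg_2\|\le C/n.\tag{12}
$$
The function $g_2$ still vanishes for $|m|<Ne^{-\chi L}$. For $|u|\ge Ne^{-\chi L}$, Lemma 1, (3) and the choice of $n$ give $p_n(u,N/3)\le n^{-6}$. Thus $\|W^ng_2\|\le Cn^{-3}$.

*Step 3: reduction to an interval.* Let $\phi_k=\|DW^kg_2\|$. By (10) and Step 2,
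$$
\sum_{k\ge0}\phi_k^2=1+O(n^{-1/2}),\qquad\phi_0=O(n^{-1}),\qquad\sum_{k\ge n}\phi_k^2=O(n^{-6}).
$$
Since $|\phi_k-\phi_{k+1}|\le\|DW^k(I-W)g_2\|$, we also have
$$
\sum_{k\ge0}(\phi_k-\phi_{k+1})^2\le\eta^2\big(1+O(n^{-1/2})\big).
$$
Define $\psi_k=\phi_k-(1-k/n)\phi_0-(k/n)\phi_n$ for $0\le k\le n$, and $\psi_k=0$ for $k>n$. Then $\psi_0=\psi_n=0$ and $\|\psi-\phi\|=O(n^{-1/2})$. On $[0,n]$, the increments of $\psi$ are those of $\phi$ minus their mean. Therefore
$$
\|\psi\|^2=1+O(n^{-1/2}),\qquad\sum_{k=0}^{n-1}(\psi_{k+1}-\psi_k)^2\le\eta^2\big(1+O(n^{-1/2})\big).\tag{13}
$$
The Dirichlet Laplacian on $\{0,\dots,n\}$ has eigenvalues $4\sin^2(\pi i/2n)$ for $1\le i<n$. Comparing (13) with the smallest one proves (8). ∎

**Lemma 4.** *There are constants $C,L_0$ with the following property. Let $L\ge L_0$, and let $M\le Ne^{-\chi L}$ be a positive integer. For each sign, $\ell_0^2$ has a subspace of dimension $M^2$ whose unit vectors satisfy*
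$$
\pm\langle O_Nf,f\rangle\ge\rho-\frac{\sqrt3\pi^2}{4L^2}\Big(1+C\frac{\omega(L)}L\Big).
$$

*Proof.* Consider the $M^2$ regular vertices $u=(a,b)$ with $3M<a\le4M$ and $M<b\le2M$. By (2), each proper descendant of such a vertex has a coordinate of absolute value greater than $4M$. Their descendant trees are therefore disjoint, and no edge joins two of them.

Put $r=N/L^2\le N/3$. On $\Omega$, adjacency modulo $N$ agrees with adjacency in $\mathbb Z^2$. Indeed, if $U_1m\equiv m'$, then $m_1=m_1'$ and $|m_2+2m_1-m_2'|\le|m|+|m'|<N$. The case of $U_2$ is symmetric.

Let $n=\lfloor L-C_3\omega(L)\rfloor$, where $C_3$ is large enough that
$$
6\exp\big(n\chi+C_1\omega(n)-\chi L\big)\le L^{-2}.
$$
Since $|u|\le6M$, Lemma 1 and (3) give $p_k(u,r)\ge p_n(u,r)\ge1-n^{-6}$ for $k\le n$.

Write $s_k=\sin(\pi k/n)$. On the $k$th generation descendants $v$ of $u$ with $k\le n$ and $|v|\le r$, set $|\hat f_u(v)|=3^{-k/2}s_k$. Set $\hat f_u=0$ elsewhere. The support lies in a tree, so the phases can be chosen successively to make every nonzero term of (1) real with the prescribed sign. Then $\|f_u\|^2\le\sum_{k=0}^ns_k^2=n/2$, while
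$$
\pm\langle O_Nf_u,f_u\rangle\ge\rho\cos\frac\pi{L^2}\sum_{k=1}^np_k(u,r)\,s_{k-1}s_k\ge\rho\cos\frac{\pi}{L^2}\,(1-n^{-6})\,\frac n2\cos\frac\pi n .
$$
The Rayleigh quotient of $f_u$ for $\pm O_N$ is thus at least $\rho\cos(\pi/n)-O(L^{-4})$, which gives the stated bound. For $u\ne u'$ we have $\langle f_u,f_{u'}\rangle=\langle O_Nf_u,f_{u'}\rangle=0$, so the bound extends to the span. ∎

### C. Edge Eigenvalues and Eigenvectors

**Theorem 1.** *Let $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$ be the eigenvalues of $\pm O_N$ on $\ell_0^2$, counted with multiplicity.*

1. *For every $N\ge2$, the spectrum of $O_N$ on $\ell_0^2$ lies in $(-\rho,\rho)$. As $N\to\infty$, it converges to $[-\rho,\rho]$ in the Hausdorff metric.*

2. *There are constants $C,\ell_0$ such that, for both signs and all $N,j$ with $\ell\triangleq\log(N^2/j)\ge\ell_0$,*
$$
\Big|\rho-\lambda_j^\pm-\frac K{\ell^2}\Big|\le C\,\frac{\sqrt{\log\ell}}{\ell^{5/2}}.
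$$

3. *Let $f_N\in\ell_0^2$ be unit vectors with $\rho-|\langle O_Nf_N,f_N\rangle|\le(1+o(1))K/(4\log^2N)$. This includes the unit eigenvectors of $\pm O_N$ for $\lambda_j^\pm$ with $j=N^{o(1)}$. Then, for $0\le\alpha\le1$,*
$$
\lim_{N\to\infty}\sum_{|m|\le N^\alpha}|\hat f_N(m)|^2=\Psi(\alpha)\triangleq\alpha-\frac{\sin2\pi\alpha}{2\pi}.\tag{14}
$$

*Proof.* *Step 1: location of the spectrum.* The inclusion follows from (4) and (5). By Proposition 1, every point of $[-\rho,\rho]$ admits approximate eigenvectors of $\mathcal G$ with finite Fourier support. Since $w_i(m)\to1$ for fixed $m$, the same coefficients give approximate eigenvectors of $O_N$ for all large $N$. Compactness of $[-\rho,\rho]$ gives Hausdorff convergence.

*Step 2: the eigenvalue law.* For an integer $k\ge0$, there are $2k(k+1)\le4k^2$ nonzero lattice points of norm at most $k$. Hence fewer than $j$ nonzero frequencies satisfy $|m|<\sqrt j/2$. The min-max principle and Lemma 3, with $Ne^{-\chi L}=\sqrt j/2$, bound $\lambda_j^\pm$ from above. Lemma 4, with $M=\lceil\sqrt j\,\rceil=Ne^{-\chi L}$, bounds it from below. In both cases $2\chi L=\ell+O(1)$, and $\sqrt3\pi^2/(4L^2)=K/(2\chi L)^2$. This proves part 2.

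*Step 3: the profile.* Apply the construction in Lemma 3 to $f_N$ with $L=\chi^{-1}\log N$. The support condition is then vacuous, and $n\sim L$. By (4), the hypothesis gives $\eta^2\le(1+o(1))\pi^2/n^2$.

The second Dirichlet eigenvalue is asymptotic to $4\pi^2/n^2$. So (13) forces $\psi$ to lie within $o(1)$ of the first eigenvector $\sqrt{2/n}\,\sin(\pi k/n)$, up to sign. The same holds for $\phi$.

Fix $0<\beta<1$ and let $l=\lfloor\beta n\rfloor$. By (9)–(12),
$$
\sum_{u\in\Omega}p_l(u,N/3)\,|\hat f_N(u)|^2=\sum_{k\ge l}\phi_k^2+o(1)\longrightarrow\int_\beta^12\sin^2(\pi t)\,dt=\Psi(1-\beta).
$$
Fix $\epsilon>0$. By Lemma 1 and (3), $p_l(u,N/3)\to1$ uniformly over regular $u$ with $|u|\le N^{1-\beta-\epsilon}$. It tends to $0$ uniformly over $|u|\ge N^{1-\beta+\epsilon}$. By (11), the roots and the complement of $\Omega$ carry energy $o(1)$.

Writing $\Psi_N(\alpha)$ for the sum in (14), we obtain
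$$
\limsup_N\Psi_N(1-\beta-\epsilon)\le\Psi(1-\beta)\le\liminf_N\Psi_N(1-\beta+\epsilon).
$$
Continuity of $\Psi$ gives (14) for $0<\alpha<1$. Monotonicity gives the endpoints. ∎

### D. Density of States

Let $\mathcal N_N^\pm(\delta)\triangleq\#\{j:\lambda_j^\pm>\rho-\delta\}$.

**Corollary 1.** *There are constants $C,\delta_0>0$ such that, for all $N\ge2$ and $0<\delta\le\delta_0$, with $\ell=\sqrt{K/\delta}$,*
$$
\big\lfloor N^2e^{-\ell-C\omega(\ell)}\big\rfloor\le\mathcal N_N^\pm(\delta)\le N^2e^{-\ell+C\omega(\ell)}.\tag{15}
$$

*Proof.* Take $C'$ large and then $\delta_0$ small. For $2\chi L=\ell-C'\omega(\ell)$, the gap in Lemma 3 is at least $\delta$. The number of excluded frequencies is at most $4N^2e^{-2\chi L}$, which gives the upper bound.

For $2\chi L=\ell+C'\omega(\ell)$, the gap in Lemma 4 is less than $\delta$. Put $M=\lfloor Ne^{-\chi L}\rfloor$, so that $M^2\ge\lfloor N^2e^{-2\chi L}/4\rfloor$. The lower bound follows from Lemma 4, and is trivial if $M=0$. ∎

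Let $\Lambda=\mathbb Z^2\rtimes\langle T_1,T_2\rangle$. Let $P_k$ be the $k$-step return probability of the simple random walk on $\Lambda$ with the eight affine generators. Let $\mu$ be its spectral measure, so that $P_k=\int\lambda^k\,d\mu$.

**Corollary 2.** *The empirical eigenvalue distribution of $O_N$ converges weakly to $\mu$. As $\delta\downarrow0$ and $n\to\infty$,*
$$
\mu\{\pm\lambda>\rho-\delta\}=e^{-(1+o(1))\sqrt{K/\delta}},\qquad P_{2n}=\Big(\frac34\Big)^ne^{-(3+o(1))(\pi^2\chi^2n)^{1/3}}.
$$

*Proof.* A fixed nonidentity element of $\Lambda$ fixes $o(N^2)$ points of $V_N$. Hence $N^{-2}\operatorname{tr}O_N^k\to P_k$, which gives weak convergence. By Theorem 1, $\mu$ is supported in $[-\rho,\rho]$.

Divide (15) by $N^2$ and apply the portmanteau theorem. The open half-line gives the upper bound on the tail. The closed half-line with $\ell+1$ in place of $\ell$ gives the lower bound.

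For $P_{2n}$, write $|\lambda|=\rho-K/\ell^2$, so that $(|\lambda|/\rho)^{2n}\le\exp(-4\pi^2\chi^2n/\ell^2)$. The ranges $\ell\le n^{1/4}$ and $\ell>n^{1/2}$ contribute at most $e^{-\sqrt n/C}$ to $\rho^{-2n}P_{2n}$. Each remaining range $k<\ell\le k+1$ contributes at most
$$
\exp\big(-(1-o(1))(k+4\pi^2\chi^2n/k^2)\big).
$$
The function $k+4\pi^2\chi^2n/k^2$ has minimum $3(\pi^2\chi^2n)^{1/3}$, attained at $k_*=2(\pi^2\chi^2n)^{1/3}$. This proves the upper bound. Restricting the integral to $\ell>k_*$ gives the matching lower bound. ∎

**Remark 2.** Corrections of the form $\exp(-cn^{1/3})$ are known for lamplighter groups and Diestel–Leader graphs [17] and for certain nonamenable Lie groups [18]. As in [17], the mechanism here is the spectrum of truncated trees. In the present setting, the Lyapunov exponent sets the truncation depth.

## V. Mean Field Games on Finite Expander Graphs

### A. The Model

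This section uses the parameter names of [1, Section V], with $\mathcal G$ replaced by $O_N$. Each vertex $v$ carries a population with mean state $m_t(v)$. A representative agent has dynamics and cost
$$
dx_t=\big(ax_t+bu_t+c[O_Nm_t](v)\big)dt+\sigma\,dW_t,
$$
$$
J=\tfrac12\,\mathbb E\int_0^\infty e^{-\gamma t}\big[q\big(x_t-\eta[O_Nm_t](v)\big)^2+ru_t^2\big]dt,
$$
where $b\ne0$ and $\gamma,q,r>0$. Let $k=b^2/r$, and let $\Pi>0$ solve $(2a-\gamma)\Pi-k\Pi^2+q=0$. Put
$$
a_c=a-k\Pi,\qquad\Theta=a_c(a_c-\gamma),\qquad\Phi=(\gamma-a)c+kq\eta .
$$
The Riccati branch selected in [1] acts mode by mode. On this branch, the spatial deviation $e_t=m_t-\bar m_t\mathbf 1$ obeys $\dot e_t=\mathcal A_{cl}(O_N)e_t$, where
$$
\mathcal A_{cl}(\lambda)=\tfrac12\big(\gamma+\lambda c-\sqrt{\Delta(\lambda)}\big),\qquad\Delta(\lambda)=(\gamma+\lambda c)^2-4(\lambda\Phi-\Theta).
$$
The results below concern this closed-loop equation.

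**Assumption 1.** We have $a_c<0$, and $\Delta\ge0$ and $\mathcal A_{cl}<\gamma/2$ on $[-\rho,\rho]$.

The last condition makes the deviation square integrable against the discount factor.

### B. Turing-Type Instability Boundaries and Patterns

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\mathcal A_{cl}\le0$ on $[-\rho,\rho]$, then $e_t\to0$ exponentially for every $N\ge2$.*

2. *Otherwise, $\delta\triangleq\rho-\Theta/|\Phi|$ is positive, and the number of growing spatial modes is $\mathcal N_N^\pm(\delta)$, where $\pm$ is the sign of $\Phi$. If $\delta\le\delta_0$, this number satisfies (15) with $\ell=\sqrt{K/\delta}$. In particular, it is zero when $2\log N<\ell-C\omega(\ell)$ and positive when $2\log N\ge\ell+C\omega(\ell)$.*

3. *In the setting of part 2, let $N$ be large enough that a growing mode exists. Suppose $e_0$ has a nonzero component in the eigenspace of $\pm O_N$ for $\lambda_1^\pm$. Then $e_t/\|e_t\|$ converges as $t\to\infty$ to a pattern $f_N$, and any such sequence of patterns satisfies (14).*

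*Proof.* Note that $\Theta>0$, and that $\mathcal A_{cl}(\lambda)>0$ exactly when $\gamma+\lambda c>0$ and $\lambda\Phi>\Theta$.

For part 1, suppose $\mathcal A_{cl}(\lambda_0)=0$ with $|\lambda_0|<\rho$. Then $\lambda_0\Phi=\Theta$ and $\gamma+\lambda_0c\ge0$. If $\gamma+\lambda_0c>0$, then $\mathcal A_{cl}$ is positive at some nearby points. If $\gamma+\lambda_0c=0$, then $\Delta$ has a simple zero at $\lambda_0$ and changes sign. Both are excluded, so $\mathcal A_{cl}<0$ on $(-\rho,\rho)$. Part 1 of Theorem 1 now gives the decay.

For part 2, let $I=\{\lambda\in[-\rho,\rho]:\lambda\Phi>\Theta\}$. This interval is nonempty, so $\delta>0$. On $I$ we have $(\gamma+\lambda c)^2>\Delta\ge0$, so $\gamma+\lambda c$ has constant sign. That sign is positive, because $\mathcal A_{cl}$ is positive somewhere. Hence the growing modes are exactly the eigenvalues in $I$, and Corollary 1 applies.

For part 3, the number $z=\mathcal A_{cl}(\lambda)$ satisfies
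$$
z^2-\gamma z-\Theta=\lambda(cz-\Phi).
$$
The left side is negative for $0\le z<\gamma/2$, so $z$ determines $\lambda$ on the closure of $I$. Thus $\mathcal A_{cl}$ is continuous and injective there. It vanishes at the inner endpoint, so it increases strictly toward the spectral edge. The eigenspace for $\lambda_1^\pm$ therefore dominates as $t\to\infty$, and part 3 of Theorem 1 applies. ∎

**Remark 3.** For the limit game, [1] shows that the normalized unstable deviation tends weakly to zero. On a finite graph a limiting pattern does form. Asymptotically, its energy is spread over all scales $N^\alpha$ with density $2\sin^2(\pi\alpha)$, and none remains at any fixed frequency.

## VI. Conclusion

This paper has refined the limit spectrum of Zhang and Caines to a second-order law for the edge eigenvalues of the finite Gabber–Galil–Margulis graphs, together with the profile of the extreme eigenvectors. Under Assumption 1, stability of the limit deviation field passes to every finite graph. An instability of small spectral width $\delta$ first appears at $\exp((1+o(1))\sqrt{K/\delta})$ vertices.

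The results concern the standard eight generators, and Remark 1 shows that they can fail for other generating sets with the same limit. Characterizing the generating sets without outlying eigenvalues, and finding the true order of the error term in Theorem 1, are left for future work.
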